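\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Robustness of Polar Codes Is All or Nothing,\\ and a Cleaner Channel Can Break It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polar code and its successive cancellation decoder are designed for a symmetric channel $V$ and used over a channel $W$ with the same symmetry. Assuming that the decoder's log-likelihood ratios are finite and have a fourth moment, we prove a dichotomy. Either every bit error probability is at most the Bhattacharyya parameter computed for $V$, and the code is reliable at all rates below the capacity of $V$, or the block error probability tends to one at every positive rate. The second case can be caused by lowering the noise. We show this for a convex, degraded set of four-output channels, which disproves a published sufficient condition; for binary symmetric channels of small crossover probability when a few code bits are repeated; and for generalized Gaussian noise of exponent above two at low signal-to-noise ratio. For a class of underconfident decoders we find a single-letter condition that is necessary and sufficient. It shows that a design for the Gaussian channel stays reliable whenever the noise variance is at most half the design value. The unmodified code over binary symmetric channels remains open.
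\end{abstract}

\begin{IEEEkeywords}
Polar codes, mismatched decoding, compound channels, successive cancellation.
\end{IEEEkeywords}

\section{Introduction}
Polar codes~\cite{arikan} reach the capacity $I(V)$ of a binary-input symmetric channel $V$ with a successive cancellation decoder (SCD) of low complexity. The channel enters the design twice. It determines which of the $N=2^n$ synthetic channels $V_N^{(i)}$ carry data, and it supplies the likelihood ratios on which the decoder operates. Ar{\i}kan asked how well such a design withstands a change in the channel.

Much is known when one of the two components may be adapted to the true channel $W$. If the decoder knows $W$, the information set of $V$ remains good when $V$ is degraded with respect to $W$~\cite{arikan}, or when $W$ is less noisy~\cite{sutter,sasoglu}, although equal capacity is not enough~\cite{hku}. If the decoder keeps the metric of $V$ and the information set may depend on $W$, achievable rates are given in~\cite{alsancap}, and they reach the compound capacity of any convex set of symmetric channels~\cite{alsanenc}. The min-sum decoder is analyzed in a similar setting in~\cite{minsum}.

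We study the case in which neither component is adapted. This problem was formulated by Alsan~\cite{alsan}, who proposed three conditions on the hard decisions of the decoder. They were claimed to imply
\begin{equation}\label{eq:robust}
Pe_N^{(i)}(W,V)\le Z\big(V_N^{(i)}\big)\quad\text{for all $N$ and $i$},
\end{equation}
where the left side is the error probability of the $i$-th mismatched decision and $Z$ is the Bhattacharyya parameter. Robustness over binary symmetric channels (BSCs) was deduced from this. Alsan's thesis~\cite[Sec.~8.4]{thesis} returns to the problem, observes that degradation does not suffice, and puts forward convex sets and BSCs as candidates for robustness.

We prove three results, under the mild assumptions of the next section. Theorem~\ref{thm:dichotomy} shows that \eqref{eq:robust} is necessary as well as sufficient: a single violation, at any blocklength, makes long codes fail with probability tending to one. Lowering the rate while keeping the design channel is therefore no protection. Theorem~\ref{thm:fail} gives three settings in which this failure is caused by a reduction of the noise. The first of them shows that neither convexity nor the conditions of~\cite{alsan} imply robustness. Theorem~\ref{thm:exact} reduces \eqref{eq:robust} to one single-letter inequality for a class of underconfident decoders, which includes Gaussian channels at least $10\log_{10}2\approx 3$~dB above the design point.

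Section~II fixes the notation, Section~III contains the results, and Section~IV discusses them and states what is left open. Three auxiliary proofs are in the Appendix.

\section{Preliminaries}
Let $W$ and $V$ be binary-input memoryless channels symmetrized by the same permutation. Their outputs are either finite or real with densities. Logarithms are natural unless a base is shown, and rates are in bits. The input to the decoder is the log-likelihood ratio (LLR)
\[
X=\log\frac{V(Y|0)}{V(Y|1)},\qquad Y\sim W(\cdot|0).
\]
\emph{We assume throughout that $V(y|x)>0$ for all $x,y$, that $I(V)>0$, and that $\E X^4<\infty$.} For finite alphabets the last assumption follows from the first.

\subsection*{The decoder}
Synthetic channels are indexed by words $s\in\{+,-\}^n$, read from left to right. With $X_1^s,X_2^s$ independent copies of $X^s$, put
\[
X^{s+}=X_1^s+X_2^s,\qquad X^{s-}=X_1^s\boxplus X_2^s,
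\]
where $\tanh\frac{x\boxplus y}{2}=\tanh\frac x2\tanh\frac y2$. Neighbouring positions are combined first. Since $|x\boxplus y|\le|x|$, every $X^s$ has a fourth moment.

By symmetry we may assume that the all-zero word is sent~\cite{arikan,alsan}. Then $X^s$ is the LLR computed for index $s$ when all earlier decisions are correct. Ties are broken by fair coins. With $g(x)=(1+\sgn x)/2$, the bit and block error probabilities for an information set $\cA$ are
\begin{equation}\label{eq:block}
Pe^s=1-\E g(X^s),\qquad Pe(\cA)=1-\E\prod_{s\in\cA}g(X^s),
\end{equation}
where all the $X^s$ are computed from the same $N$ copies of $X$. Hence $Pe(\cA)$ increases with $\cA$ and is at most $\sum_{s\in\cA}Pe^s$.

These quantities depend on $W$ only through the law of $X$, so we use them for any real $X$ with a fourth moment. We call the pair $(X,V)$, or $(W,V)$, \emph{robust} if \eqref{eq:robust} holds, that is, if $Pe^s\le Z(V^s)$ for every word $s$.

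Let $\cA_N(R)$ be Ar{\i}kan's information set, consisting of the $\lfloor RN\rfloor$ words with the smallest $Z(V^s)$, and let
\[
\cB_N(\beta)=\{s: Z(V^s)\le 2^{-N^\beta}\}.
\]
By~\cite{rate}, whose proof does not use finiteness of the output alphabet,
\begin{equation}\label{eq:AT}
\frac{|\cB_N(\beta)|}{N}\to
\begin{cases} I(V), & 0<\beta<1/2,\\ 0, & \beta>1/2.\end{cases}
\end{equation}

\subsection*{Channel parameters}
Write $D=\tanh(X/2)$ and
\[
a=\E D,\qquad b=\E D^2,\qquad \hat a=\sup_{l\text{ odd}}|\E D^l|.
\]
The \emph{bias} of $X$ is $\E[\sgn X\mid |X|]$. If the bias is non-negative, the odd moments of $D$ are non-negative and non-increasing, so $\hat a=a$.

Let $\Lambda$ be the matched LLR, that is, $X$ for $W=V$. Its bias is $\tanh(|\Lambda|/2)$. In this case $a=b$, and we denote the common value by $a(V)\in(0,1)$. Also $Z(V)=\E\sqrt{1-\tanh^2(\Lambda/2)}$, so
\begin{equation}\label{eq:aZ}
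1-a(V)\le Z(V)\le\sqrt{1-a(V)}.
\end{equation}
We have $a(V^-)=a(V)^2$, and we recall from~\cite{arikan} that $Z(V^+)=Z(V)^2$ and $Z(V^-)\le2Z(V)$.

For $K=2^k$ and $M=2^j$, let $w_{K,M}$ be the word of $k$ minus signs followed by $j$ plus signs. Its LLR is
\[
S_{K,M}=T_1+\dots+T_M,
\]
a sum of independent copies of $T=2\artanh(D_1\cdots D_K)$. By \eqref{eq:aZ},
\begin{equation}\label{eq:ZKM}
Z(V^{w_{K,M}})\le\exp\big(-\tfrac12Ma(V)^K\big).
\end{equation}

We need one further parameter, which measures the spread of the decoder's confidence. Say that $X$ \emph{takes both signs} if $\Prob[X>0]$ and $\Prob[X<0]$ are positive. In that case put
\[
H(X)=\E\left[\frac{|D|}{\E|D|}\log\frac{|D|}{\E|D|}\right].
\]
Otherwise put $H(X)=-\log\Prob[X\ne0]$. Relative entropy dominates the squared Hellinger distance, so in the first case
\begin{equation}\label{eq:hell}
H(X)\ge\E\Big(\sqrt{|D|/\E|D|}-1\Big)^2\ge\Var\sqrt{|D|}.
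\end{equation}

\section{Results}
Our main result is that there is nothing between full reliability and complete failure.

\begin{theorem}\label{thm:dichotomy}
Let $W$ and $V$ satisfy the assumptions of Section~II.
\begin{enumerate}
\item[(a)] If $(W,V)$ is robust, then $Pe(\cA_N(R))=o(2^{-N^\beta})$ for all $R<I(V)$ and $\beta<1/2$.
\item[(b)] If $(W,V)$ is not robust, then $Pe(\cA_N(R))\to1$ for every $R\in(0,1]$. Moreover, $Pe(\cB_N(\beta))\to1$ for every $\beta<1$.
\end{enumerate}
\end{theorem}

The last statement places the failure among the indices that the designer regards as the very best. The proof rests on two lemmas.

\begin{lemma}\label{lem:dominant}
Fix $X$ and $0<h<H(X)$. If $K\to\infty$ and $\log M\le hK$, then
\[
\min\{\Prob[S_{K,M}\le0],\ \Prob[S_{K,M}\ge0]\}\ge e^{-o(K)}.
\]
\end{lemma}

Thus exponentially many repetitions need not make the decision reliable. The reason is that one term can outweigh all the others, as in the frozen phase of the random energy model~\cite{derrida}. Lemma~\ref{lem:dominant} is proved in the Appendix.

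\begin{lemma}\label{lem:amplify}
If
\begin{equation}\label{eq:ratio}
\sup_s\frac{H(X^s)}{\log(1/a(V^s))}=\infty,
\end{equation}
then $Pe(\cB_N(\beta))\to1$ for every $\beta<1$. In particular, $(X,V)$ is not robust.
\end{lemma}

\begin{IEEEproof}
Fix $\epsilon\in(0,1/2)$ with $1-2\epsilon>\beta$, and an integer $d\ge1$. Choose a word $s$ for which
\[
h:=\frac2\epsilon\log\frac1{a(V^s)}<H(X^s).
\]
For large $N=2^n$, let $K$ be the power of two with $hK/2<\log N\le hK$. Let $v$ be the word formed by $s$, then $w_{K,M}$, then $\lceil\epsilon n\rceil$ minus signs. Here $M$ is chosen so that $v$ has length $n-d$. Then
\[
M=N^{1-\epsilon-o(1)},\qquad a(V^s)^K\ge N^{-\epsilon}.
\]
Each transformation at most doubles $Z$. So by \eqref{eq:ZKM}, all $2^d$ extensions of $v$ to length $n$ have Bhattacharyya parameter at most $N\exp(-N^{1-2\epsilon-o(1)})$. For large $N$ they belong to $\cB_N(\beta)$.

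Let $S$ be the LLR of the word $s\,w_{K,M}$. Since $\log M\le hK$ and $K=O(\log N)$, Lemma~\ref{lem:dominant} gives $|\E\sgn S|\le1-N^{-o(1)}$. Signs multiply under $\boxplus$, and therefore
\[
|\E\sgn X^v|\le\big(1-N^{-o(1)}\big)^{N^\epsilon}\to0.
\]

Checking the possible signs of $x$ and $y$, zero included, gives
\[
g(x\boxplus y)\,g(x+y)=g(x)g(y).
\]
This is the rate-one rule of~\cite{ssc}. Applying it $d$ times shows that the product of $g$ over the extensions of $v$ equals the product of $g$ over $2^d$ independent copies of $X^v$. By \eqref{eq:block},
\[
1-Pe(\cB_N(\beta))\le\big(\E g(X^v)\big)^{2^d}\to2^{-2^d}.
\]
As $d$ is arbitrary, the first claim follows. A robust pair would have $Pe(\cB_N(1/2))\le N2^{-\sqrt N}$, which gives the second.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dichotomy}]
Part (a) follows from the union bound and \eqref{eq:AT}. For part (b), \eqref{eq:AT} gives $\cB_N(3/4)\subset\cA_N(R)$ for large $N$, so it is enough to treat $\cB_N(\beta)$.

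Choose $s$ with $Pe^s>Z(V^s)=:e^{-\gamma}$, and write $U=X^s$. Then $\Prob[U\le0]>e^{-\gamma}$. Append $j$ plus signs to $s$ and put $M=2^j$. The resulting LLR $U_M$ is a sum of $M$ independent copies of $U$. The resulting design channel $V_M$ has $Z(V_M)=e^{-\gamma M}$, so for large $M$,
\begin{equation}\label{eq:aVM}
\log(1/a(V_M))\le2e^{-\gamma M}.
\end{equation}
There are three cases.

\emph{Case 1: $\E U<0$.} Then $\Prob[U_M<0]\to1$. The corresponding word lies in $\cB_N(\beta)$ for large $N$, and the claim follows.

\emph{Case 2: $U\ge0$ almost surely.} Then $H(U_M)\ge\Prob[U=0]^M$ and $\Prob[U=0]>e^{-\gamma}$. With \eqref{eq:aVM}, this gives \eqref{eq:ratio}.

\emph{Case 3: $\E U\ge0$ and $U$ takes both signs.} Let $\Gamma(x)=\sup_t(tx-\log\E e^{tU})$. Because $\E U\ge0$,
\[
e^{-\Gamma(0)}=\inf_{t\ge0}\E e^{-tU}\ge\Prob[U\le0]>e^{-\gamma}.
\]
Because $U$ takes both signs, the convex function $\Gamma$ is finite, and hence continuous, near $0$. Choose $\gamma'$ and $\delta>0$ such that $\Gamma<\gamma'$ on $[0,3\delta]$ and $\gamma'+2\delta<\gamma$.

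Cram\'er's theorem~\cite[Thm.~2.2.3]{dz} states that $\liminf M^{-1}\log\Prob[U_M/M\in O]\ge-\inf_O\Gamma$ for every open set $O$. So for large $M$ each of the events
\[
\{0<U_M<\delta M\},\qquad\{2\delta M<U_M<3\delta M\}
\]
has probability at least $e^{-\gamma'M}$. The values of $\sqrt{|\tanh(U_M/2)|}$ on the two events are separated by at least $e^{-\delta M}/2$. On one of the events they are therefore at least $e^{-\delta M}/4$ away from the mean. By \eqref{eq:hell},
\[
H(U_M)\ge e^{-(\gamma'+2\delta)M}/16,
\]
and \eqref{eq:aVM} again gives \eqref{eq:ratio}.

In Cases 2 and 3, Lemma~\ref{lem:amplify} completes the proof.
\end{IEEEproof}

One might expect case (b) only when $W$ is worse than $V$ in some respect. The next theorem shows otherwise. We say that a design \emph{fails} on a channel if its block error probability there tends to one at every positive rate.

\begin{theorem}\label{thm:fail}
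\begin{enumerate}
\item[(a)] Let $V_{p,q}$ send its input over independent BSCs with crossover probabilities $p$ and $q$, and output both results. For every sufficiently small $p>0$ and every $q<1/2$ close enough to $1/2$ (depending on $p$), the design for $V_{p,q}$ fails on $V_{p,q'}$ for \emph{all} $q'\in[0,q)$.
\item[(b)] For every $\epsilon>0$ and all sufficiently small $p>0$, there is a periodic set of positions of density below $\epsilon$ with the following property. Send the code bits in these positions three times and the others once, and design the information set and the SCD for this scheme over BSC$(p)$. Then the design fails on BSC$(q)$ for all $q<p$ close enough to $p$.
\item[(c)] Let $V_\sigma$ have output $(-1)^x+\sigma\xi$, where $\xi$ has density proportional to $e^{-|z|^\nu}$ with $\nu>2$. For every sufficiently large $\sigma$, the design for $V_\sigma$ fails on $V_{\sigma'}$ for \emph{all} $\sigma'\in(0,\sigma)$.
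\end{enumerate}
\end{theorem}

The channels in (a) form a convex set, and $V_{p,q}$ is degraded with respect to each of them. The set contains $V_{p,0}$, which has capacity one.

\subsection{Proof of Theorem~\ref{thm:fail}}
We use two tests, both proved in the Appendix. The first consists of single-letter necessary conditions.

\begin{proposition}\label{prop:necessary}
If $(X,V)$ is robust and $X$ takes both signs, then
\[
\hat a\ge a(V)\qquad\text{and}\qquad\hat a^2\ge b\,a(V).
\]
\end{proposition}

The second says that a change of the channel is fatal if it raises the decoder's confidence much more than its accuracy. Define
\[
F(x)=\big(1-\tanh\tfrac x2\big)^2,\qquad G(x)=1-\tanh^2\tfrac x2.
\]
Then $\E F(X)$ is the mean square error of the decoder's soft estimate, and $\E G(X)$ is the mean square error that the decoder believes it has. Put
\[
\Delta F=\E F(\Lambda)-\E F(X),\qquad\Delta G=\E G(\Lambda)-\E G(X).
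\]

\begin{proposition}\label{prop:over}
There is an absolute constant $c_0>0$ with the following property. Let $(X_i,V_i)$ be pairs with matched LLRs $\Lambda_i$. Suppose that $X_i$ and $\Lambda_i$ are uniformly bounded and converge in law to the same limit, which is not identically zero. If $\Delta G>0$ and $|\Delta F|\le c_0\Delta G$ for every pair, then $(X_i,V_i)$ is not robust for all large $i$.
\end{proposition}

\begin{IEEEproof}[Proof of (a)]
Let $J$ be the matched LLR of BSC$(p)$, and put $\theta=1-2p$ and $h=\log\frac{1-q}q$. The decoder's LLR is $J\pm h$. For $\Phi\in\{F,G\}$,
\[
\Delta\Phi=(q-q')\,\E[\Phi(J-h)-\Phi(J+h)].
\]
With $u=\tanh(x/2)$ we have $F'=-(1-u)(1-u^2)$ and $G'=-u(1-u^2)$. Hence
\[
\E F'(J)=-(1-\theta^2)^2,\qquad\E G'(J)=-\theta^2(1-\theta^2).
\]
As $q\uparrow1/2$, and uniformly in $q'<q$, we get $\Delta G>0$ and $\Delta F/\Delta G\to(1-\theta^2)/\theta^2$. Fix $p$ so small that this limit is below $c_0$.

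For any sequences $q_i\uparrow1/2$ and $q_i'<q_i$, both LLRs converge in law to $J$. By Proposition~\ref{prop:over}, only finitely many of these pairs are robust. So for $q$ close enough to $1/2$ no $q'<q$ gives a robust pair, and Theorem~\ref{thm:dichotomy} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
Let $M>1/\epsilon$ be a large power of two, and let $K$ be the power of two with $1\le Kp<2$. In each run of $KM$ positions, repeat the first $K$. The LLR of the word $w=w_{K,M}$ is then $J+Q$, with $J$ and $Q$ independent. Here $J$ is the $\boxplus$-combination of the $K$ repeated bits. The variable $Q$ is a sum of $M-1$ independent terms $\pm h$, where $\tanh(h/2)=(1-2p)^K$. For small $p$, $h$ lies between two positive absolute constants.

Put $q=(1-t)p$, and let $\partial$ denote the derivative in $t$ at $t=0$. Constants in $O(\cdot)$ are absolute, and those in $O_M(\cdot)$ depend on $M$. If $\Phi$ is a function of $L$ transmissions, $B'$ of which are in error, then
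\begin{equation}\label{eq:score}
\partial\,\E\Phi=\E[\Phi\cdot(Lp-B')]/(1-p).
\end{equation}
Each moment of $B'$ is $O(1)$ for functions of $J$, where $L=3K$, and $O_M(1)$ for functions of $J$ and $Q$.

Let $B$ count the errors among the $3K$ repeated transmissions. The LLR of a triple has magnitude $\lambda$ or $3\lambda$, where $\lambda=\log\frac{1-p}p$, and the first value requires an error. Since $e^{-|x\boxplus y|}\le e^{-|x|}+e^{-|y|}$, for small $p$ we have
\begin{equation}\label{eq:Jlarge}
e^{-|J|}\le Be^{-\lambda}+Ke^{-3\lambda}\le2p(B+1).
\end{equation}
Also $J\ne0$, and
\[
A:=\Prob[J<0]=\tfrac12\big(1-(1-6q^2+4q^3)^K\big).
\]
At $t=0$ and for small $p$, this gives $2p\le A\le6p$ and $\partial A=O(p)$.

Now $F(x)=4/(1+e^x)^2$, $G(x)=4e^{-x}/(1+e^{-x})^2$, and $|Q|\le Mh$. Therefore
\begin{align*}
F(J+Q)&=4\cdot\mathbf 1\{J<0\}+E_1,\\
G(J+Q)&=4e^{-J-Q}\,\mathbf 1\{J>0\}+E_2,
\end{align*}
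where $E_1$ and $E_2$ are $O_M\big(e^{-2|J|}+e^{-|J|}\mathbf 1\{J<0\}\big)$. By \eqref{eq:score}, \eqref{eq:Jlarge} and the Cauchy--Schwarz inequality, $\partial\,\E E_1$ and $\partial\,\E E_2$ are $O_M(p^{3/2})$.

At $t=0$ both $J$ and $Q$ are matched LLRs, so $\E[e^{-J};J>0]=A$ and $\E e^{-Q}=1$. By \eqref{eq:score} and \eqref{eq:Jlarge}, $\partial\,\E[e^{-J};J>0]=O(p)$. Finally,
\[
\E e^{-Q}=\big(\cosh h-(1-2q)^K\sinh h\big)^{M-1},
\]
so $\partial\,\E e^{-Q}\le-c_1(M-1)$ for an absolute constant $c_1>0$. Altogether,
\begin{align*}
|\partial\,\E F(J+Q)|&\le O(p)+O_M(p^{3/2}),\\
-\partial\,\E G(J+Q)&\ge8c_1(M-1)p-O(p)-O_M(p^{3/2}).
\end{align*}
Take $M$ large and then $p$ small. The second quantity is then positive, and the first is less than $c_0$ times the second. Proposition~\ref{prop:over}, applied along $q\uparrow p$, shows that the pair attached to $w$ is not robust for all $q<p$ close enough to $p$.

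After the first $\log_2(KM)$ transformations, the code splits into $KM$ ordinary polar trees of length $N'=N/(KM)$. By \eqref{eq:AT} applied to each tree, only $o(N)$ indices have $Z\le2^{-(N')^{3/4}}$. At any positive rate they all eventually carry data. By Theorem~\ref{thm:dichotomy}(b), those below $w$ already cause an error with probability tending to one.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
Put $\eta=1/\sigma$ and $\tau=\sigma'/\sigma$. Then $D=\psi(\eta+\tau\xi)$, where
\[
\psi(z)=\tanh\tfrac12\big(|z+\eta|^\nu-|z-\eta|^\nu\big)
\]
is odd and increasing. The density of $\xi$ is symmetric and unimodal, so the bias is non-negative and $\hat a=a$. By symmetry,
\[
a(\tau)=\frac12\int_{-\eta}^{\eta}\E\psi'(\tau\xi+z)\,dz .
\]
As $\eta\to0$, we have $\psi'(z)/\eta\to\nu(\nu-1)|z|^{\nu-2}$ locally uniformly, with the bound $|\psi'(z)|/\eta\le\nu^2(1+|z|)^{\nu-2}$. Hence
\[
a(\tau)/\eta^2\to c\,\tau^{\nu-2}
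\]
uniformly on $[0,1]$, for some $c>0$. The derivatives in $\tau$ converge uniformly on $[1/2,1]$ as well, because for $\chi$ of polynomial growth,
\[
\tfrac{d}{d\tau}\E\chi(\tau\xi)=\tau^{-1}\E\big[\chi(\tau\xi)(\nu|\xi|^\nu-1)\big].
\]
Since $\nu>2$, it follows that for small $\eta$ the function $a(\tau)$ is strictly increasing on $[1/2,1]$ and below $a(1)$ on $[0,1/2]$. Thus $\hat a<a(1)=a(V_\sigma)$ for every $\tau\in(0,1)$. As $X$ takes both signs, Proposition~\ref{prop:necessary} and Theorem~\ref{thm:dichotomy} apply.
\end{IEEEproof}

We now turn to positive results. Call $X$ \emph{cautious} if it has a density $\mu$ such that $f(x)=e^{-x}\mu(x)$ satisfies
\begin{enumerate}
\item[C1)] $f$ is non-decreasing on $(-\infty,0)$,
\item[C2)] $f(x)\ge f(-x)$ for $x>0$.
\end{enumerate}
Condition C2 says that when the decoder reports an LLR $x>0$, the true LLR is at least $2x$. In this class the first condition of Proposition~\ref{prop:necessary} is also sufficient.

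\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(a)] Let $X$ be cautious, with $\Prob[X<0]>0$. Then $(X,V)$ is robust if and only if
\[
\E\tanh(X/2)\ge a(V).
\]
\item[(b)] Let $V$ be the Gaussian channel with inputs $\pm1$ and noise variance $\sigma^2$. Let the true noise samples be independent centred Gaussians with arbitrary, possibly different, variances in $(0,\sigma^2/2]$. Then \eqref{eq:robust} holds. Consequently $Pe(\cA_N(R))=o(2^{-N^\beta})$ for all $R<I(V)$ and $\beta<1/2$, uniformly in the variances.
\end{enumerate}
\end{theorem}

Part (b) shows that the restriction $\nu>2$ in Theorem~\ref{thm:fail}(c) cannot be relaxed to include $\nu=2$.

\subsection{Proof of Theorem~\ref{thm:exact}}
We show that both transformations preserve the class, and that on this class $a$ evolves at least as favourably as the capacity of an erasure channel.

\begin{proposition}\label{prop:closed}
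If $X_1,X_2$ are independent and cautious, then $X_1+X_2$ and $X_1\boxplus X_2$ are cautious.
\end{proposition}

\begin{IEEEproof}
For the sum, the new function $f$ is $f_1*f_2$. By C1 and C2, each $f_i$ is the sum of the symmetric unimodal function $f_i(-|x|)$ and a non-negative function supported on $(0,\infty)$. Both are integrable by C2. Expanding $f_1*f_2$ gives terms of three kinds:
\begin{itemize}
\item a convolution of two symmetric unimodal functions, which is symmetric unimodal by Wintner's theorem~\cite{unimodal};
\item mixtures of right translates of a symmetric unimodal function;
\item a non-negative function supported on $(0,\infty)$.
\end{itemize}
Each of these satisfies C1 and C2, and so does their sum.

For $X_1\boxplus X_2$ we use the variable $u=\tanh(|x|/2)$. Condition C2 says that the bias $r$ satisfies
\begin{equation}\label{eq:bias}
r\ge\frac{2u}{1+u^2}.
\end{equation}
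Given $|D_1|=u$ and $|D_2|=v$, the mean sign of $D_1D_2$ is at least
\[
\frac{4uv}{(1+u^2)(1+v^2)}\ge\frac{2uv}{1+u^2v^2}.
\]
The last inequality is equivalent to $(1-u^2)(1-v^2)\ge0$. So C2 is preserved.

Let $\pi_i$ be the density of $D_i$, extended by zero outside $(-1,1)$. A change of variables gives $f_i(-|x|)=\frac12(1+u)^2\pi_i(-u)$. Thus C1 says that $(1+u)^2\pi_i(-u)$ is non-increasing for $u>0$. The density of $D_1D_2$ at $-u$ is
\[
\int_0^1\big[\pi_1(-u/v)\pi_2(v)+\pi_2(-u/v)\pi_1(v)\big]\frac{dv}v .
\]
For $0<v<1$,
\[
(1+u)^2\pi_i(-u/v)=\Big(\frac{1+u}{1+u/v}\Big)^2\cdot(1+u/v)^2\pi_i(-u/v)
\]
is a product of two non-negative, non-increasing functions of $u$. So C1 is preserved.
\end{IEEEproof}

\begin{proposition}\label{prop:plus}
Let $X_1,X_2$ be independent, and let $a_1,a_2,a_+$ be the values of $a$ for $X_1$, $X_2$ and $X_1+X_2$. If both variables are cautious, then
\[
1-a_+\le(1-a_1)(1-a_2).
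\]
If both are matched LLRs, the reverse inequality holds.
\end{proposition}

The matched half is the familiar extremality of the erasure channel for the mean square error; compare~\cite{jiang}.

\begin{IEEEproof}
Condition on $|D_1|=u$ and $|D_2|=v$, and let $r_1,r_2$ be the biases. We have
\[
1-\tanh\tfrac{X_1+X_2}2=\frac{(1-D_1)(1-D_2)(1-D_1D_2)}{1-u^2v^2}.
\]
The conditional mean of this expression is
\[
\frac{(1-r_1u)(1-r_2v)-uv(r_1-u)(r_2-v)}{1-u^2v^2}.
\]
In the cautious case, \eqref{eq:bias} reads $r_1-u\ge u(1-r_1u)$, and likewise for $r_2$. The mean is then at most $(1-r_1u)(1-r_2v)$. In the matched case $r_1=u$, and the mean is at least this product. Averaging over $u$ and $v$ gives both claims.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Suppose that the decoder's inputs are independent and cautious, each with $a\ge a(V)$. They need not have the same law. We claim that every LLR computed for a word $s$ is cautious and has $a\ge a(V^s)$. This follows by induction on $s$. The first property is Proposition~\ref{prop:closed}. For the second, $a$ is multiplicative under the minus transformation, and under the plus transformation Proposition~\ref{prop:plus} gives
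\[
1-a_+\le(1-a(V^s))^2\le1-a(V^{s+}).
\]
Using \eqref{eq:aZ}, we conclude that
\[
Pe^s\le\E[1-\tanh(X^s/2)]\le1-a(V^s)\le Z(V^s).
\]
This proves sufficiency in (a). For necessity, C2 shows that $X$ takes both signs and has non-negative bias, so Proposition~\ref{prop:necessary} applies with $\hat a=a$.

In (b), a position with noise variance $\tau^2\sigma^2$ has LLR distributed as $\mathcal N(m,2m\tau^2)$, where $m=2/\sigma^2$. Its function $f$ is a Gaussian curve centred at $m(1-2\tau^2)\ge0$, so the LLR is cautious. Moreover,
\[
\tanh\frac{m+z}2+\tanh\frac{m-z}2=\frac{2\sinh m}{\cosh m+\cosh z}
\]
decreases in $|z|$. Hence $a$ decreases in $\tau$ and is at least $a(V)$. The argument above gives \eqref{eq:robust}, and the union bound with \eqref{eq:AT} gives the error estimate.
\end{IEEEproof}

\section{Discussions}
Inequality \eqref{eq:robust} was the right target in~\cite{alsan}, since by Theorem~\ref{thm:dichotomy} it is equivalent to reliability at any one rate in $(0,I(V))$. It does not, however, follow from the three conditions proposed there. In Theorem~\ref{thm:fail}(a), with $q>p$, the sign of the LLR is decided by the first BSC. The hard decisions therefore have the same law under $W$ and $V$, and all three conditions hold. So \cite[Theorem~1]{alsan} is false as stated. Its proof treats the sum in \cite[Eq.~(28)]{alsan} as a function of a hard decision, whereas for the plus transformation that sum depends on the value of the likelihood ratio.

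The failure in Theorem~\ref{thm:fail}(a) belongs to successive cancellation and not to the code or the metric. Block maximum likelihood decoding with the metric of $V$ can err only if the LLRs on some non-zero codeword have a non-positive sum. With uniform tie breaking, it errs with probability at least one half in that event. Lowering $q'$ raises the LLRs stochastically and makes the event less likely. The error probability of this decoder is thus at most twice its value on the design channel.

Our counterexamples are asymptotic, and the blocklengths produced by the proofs are very large. Two questions also remain open. We have neither proved nor disproved robustness of the unmodified polar code over BSCs with $q<p$. Theorem~\ref{thm:fail}(b) shows that a proof would have to use some property that can be lost when an arbitrarily small fraction of the bits is repeated. For the Gaussian channel, we do not know what happens when the true variance lies strictly between $\sigma^2/2$ and $\sigma^2$. In either problem, one index violating \eqref{eq:robust} would give a negative answer.

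\section{Appendix}
Here we prove Lemma~\ref{lem:dominant} and Propositions~\ref{prop:necessary} and~\ref{prop:over}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dominant}]
By passing to subsequences, we may assume that $K^{-1}\log M\to\rho\le h$. Let $\Pi_1,\dots,\Pi_M$ be the independent products of $K$ copies of $D$ that define $S=S_{K,M}$, and let $H_0=-\log\Prob[D\ne0]$. If $\rho<H_0$, all the products vanish with probability at least $1-Me^{-KH_0}\to1$, and we are done.

Otherwise $H_0\le\rho<H(X)$. Then $X$ takes both signs, and $|D|$ is not constant on $\{D\ne0\}$. For $\theta>0$ put
\[
\phi(\theta)=\log\E|D|^\theta,\qquad H_\theta=\theta\phi'(\theta)-\phi(\theta).
\]
The function $H_\theta$ is continuous, and $H_1=H(X)$. By bounded convergence, $H_\theta\to H_0$ as $\theta\downarrow0$. Given $0<\eta<H(X)-\rho$, we can thus choose $\theta\in(0,1)$ with $H_\theta=\rho+\eta$. Let $\tau=e^{K\phi'(\theta)}$.

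Since $\min(1,z)\le z^\theta$, we have $\E\min(1,|\Pi_1|/\tau)\le e^{-KH_\theta}$. Markov's inequality gives
\begin{equation}\label{eq:small}
\Prob\Big[\sum_{i\ge2}|\Pi_i|\ge\tau\Big]\le Me^{-KH_\theta}\to0.
\end{equation}

Next tilt the law of $D$ by $|D|^\theta e^{-\phi(\theta)}$. Under the tilted law, $\log|D|$ has mean $\phi'(\theta)$ and finite positive variance. By the central limit theorem, the event
\[
e^{\sqrt K}\le|D_1\cdots D_{K-1}|/\tau\le e^{2\sqrt K}
\]
has tilted probability bounded away from zero. Its original probability is therefore at least $e^{-KH_\theta-O(\sqrt K)}$. For some $c>0$, both $\Prob[D\ge c]$ and $\Prob[D\le-c]$ are positive, so the last factor can give the product either sign. Hence
\begin{equation}\label{eq:large}
\Prob[\pm\Pi_1\ge\tau]\ge e^{-KH_\theta-O(\sqrt K)}
\end{equation}
for both signs.

The $M$ events $\{\Pi_j\le-\tau,\ \sum_{i\ne j}|\Pi_i|<\tau\}$ are disjoint. Each implies $S<0$, because $\artanh$ is increasing and superadditive on $[0,1)$. By \eqref{eq:small} and \eqref{eq:large},
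\[
\Prob[S<0]\ge Me^{-KH_\theta-o(K)}=e^{-\eta K-o(K)}.
\]
The same bound holds for $\Prob[S>0]$. Since $\eta$ can be arbitrarily small, the lemma follows.
\end{IEEEproof}

The remaining proofs use the moments of $T=2\artanh(D_1\cdots D_K)$. Write $(2\artanh u)^i=\sum_lc_{il}u^l$, where $l$ runs over $i,i+2,\dots$, all $c_{il}\ge0$, and $c_{ii}=2^i$. For $i\le4$,
\[
\E T^i=\sum_lc_{il}(\E D^l)^K,\qquad\sum_lc_{il}\E|D|^l=\E|X|^i.
\]
With $\varrho=\E|D|^3\le b$ and $C=1+\E X^4$, it follows that
\begin{gather}
|\E T|\le C\hat a^{K-1},\qquad4b^K\le\E T^2\le Cb^{K-1},\label{eq:mom1}\\
\max\big\{|\E T-2a^K|,\,|\E T^2-4b^K|,\,\E T^4\big\}\le C\varrho^{K-1}.\label{eq:mom2}
\end{gather}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:necessary}]
If $b\ge a(V)$, the second claimed inequality implies the first. If $b<a(V)$, the first implies the second. So there are two situations to exclude. In both we let $K\to\infty$ and write $S=S_{K,M}$.

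\emph{Suppose that $b\ge a(V)$ and $\hat a^2<b\,a(V)$.} Choose $M$ with $K\le Ma(V)^K<2K$. By \eqref{eq:ZKM}, $Z(V^{w_{K,M}})\to0$. By \eqref{eq:mom1}, $\Var T\ge3b^K$ for large $K$, and
\[
\frac{(\E S)^2}{\Var S}=O\big(M\hat a^{2K-2}b^{-K}\big)\to0.
\]
By \eqref{eq:mom2}, the Lyapunov ratio satisfies
\[
\frac{M\,\E(T-\E T)^4}{(\Var S)^2}=O\Big(\frac1{Mb^K}\Big)=O(1/K).
\]
The central limit theorem gives $\Prob[S<0]\to1/2$, which contradicts robustness.

\emph{Suppose that $\max(\hat a,b)<a(V)$.} Fix $\omega$ strictly between these two numbers, and choose $M$ with $1\le M\omega^K<2$. By \eqref{eq:ZKM},
\[
z_K:=Z(V^{w_{K,M}})\le\exp\big(-\tfrac12(a(V)/\omega)^K\big).
\]
Write $S=S_0+T$, and let $S'=S_0+T'$, where $T'$ is a further independent copy of $T$. By \eqref{eq:mom1}, $\E S_0^2\to0$.

Choose $c>0$ such that $D$ and $-D$ each lie in $[c,1-c]$ with probability at least $c$. For large $K$, the events $\{c^K\le T\le1/2\}$ and $\{-1/2\le T'\le0\}$ each have probability at least $c^K$. Robustness gives $\Prob[S'\le0]\le2z_K$. Hence, with probability at least $c^{2K}/4$,
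\[
0<S'<S\le1\quad\text{and}\quad S-S'\ge c^K.
\]
The function $\chi(x)=\sqrt{|\tanh(x/2)|}$ has derivative at least $1/4$ on $(0,1]$. Since $S$ takes both signs and has the same law as $S'$, \eqref{eq:hell} gives
\[
H(S)\ge\tfrac14\E\big(\chi(S)-\chi(S')\big)^2\ge c^{4K}/256.
\]
On the other hand, $\log(1/a(V^{w_{K,M}}))\le2z_K$ is doubly exponentially small. So \eqref{eq:ratio} holds, and Lemma~\ref{lem:amplify} contradicts robustness.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:over}]
We first choose $c_0$. For $m,u\in[1,2]$ and real $c$, let $V_*$ be the Gaussian channel with matched LLR $\Lambda_*\sim\mathcal N(m,2m)$, and let
\[
X_*\sim\mathcal N\big(me^{(1+c)u/2},\,2me^u\big).
\]
Its bias is non-negative, so $\hat a=a$. When $c=0$, $X_*$ has the law of $\kappa\Lambda_*$ with $\kappa=e^{u/2}>1$. Then
\[
a=\E\big[\tanh(\kappa\Lambda_*/2)\tanh(\Lambda_*/2)\big].
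\]
The two factors are not proportional, so the Cauchy--Schwarz inequality gives $a^2<b\,a(V_*)$. By continuity and compactness, there is $c_0>0$ such that this strict inequality holds for all $m,u\in[1,2]$ and $|c|\le c_0$. By Proposition~\ref{prop:necessary}, none of these pairs $(X_*,V_*)$ is robust.

Now suppose that infinitely many of the given pairs are robust, and restrict attention to those. We drop the index $i$. Put $\delta=\Delta G$ and $c=\Delta F/\Delta G$. Then $\delta\to0$, and the definitions of $F$ and $G$ give
\[
b=a(V)+\delta,\qquad a=a(V)+(1+c)\delta/2.
\]
The common limit law is bounded and not identically zero. So $a(V)$ converges to a point of $(0,1)$, and $\varrho/a(V)$ converges to a number less than one. Choose powers of two $K$ and $M$ such that
\[
u=K\delta/a(V)\in[1,2],\qquad m=2Ma(V)^K\in[1,2].
\]
Then $K\to\infty$. Pass to a subsequence along which $(m,u,c)$ converges, and use the same letters for the limit. By \eqref{eq:mom2},
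\begin{gather*}
M\,\E T\to me^{(1+c)u/2},\qquad M\Var T\to2me^u,\\
M\,\E T^4\to0.
\end{gather*}
Hence $S_{K,M}$ converges in law to $X_*$. The same computation, with $a=b=a(V)$, shows that the matched LLR of $V^{w_{K,M}}$ converges in law to $\Lambda_*$.

The pair $(X_*,V_*)$ is not robust, and its synthetic LLRs have no atoms. So $\Prob[X_*^s<0]>Z(V_*^s)$ for some word $s$. Both $+$ and $\boxplus$ are continuous, and $Z$ is the mean of a bounded continuous function of the matched LLR. By the portmanteau theorem, the word $w_{K,M}\,s$ violates \eqref{eq:robust} for all late pairs of the subsequence. This is a contradiction.
\end{IEEEproof}

\end{document}
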